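# Auditing Overlap with Matched Groups: Confidence Bands for Distributional Treatment Effects Without Assuming Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching methods for wearable and other distributional data check positivity through the diameters of matched groups. With $n$ units, covariates in a known $d$-dimensional family, and a $\beta$-Hölder outcome regression, diameters bound the bias at order $n^{-\beta/d}$. We show that the same data can certify much more. Assume conditional ignorability, bounded outcomes, and a known Hölder bound with $\beta\le1$. We (i) construct a simultaneous confidence band for the distributional average treatment effect that has finite-sample coverage under every covariate law and every propensity score, including scores equal to zero or one. We (ii) show that if the score is in fact $\alpha$-Hölder ($\alpha\le1$) and clears a trimming threshold, the half-width is at most $n^{-1/2}+n^{-\theta\beta/d}$ up to logarithms. Here $\theta=2$ for bounded covariate densities with $\alpha\ge\beta$, and $\theta=1+\min\{1/2,2\alpha/d\}$ for arbitrary covariate laws. We (iii) prove that neither rate exponent can be improved. A variant handles higher smoothness when the density is bounded above and below. If covariates range over the whole Wasserstein space, the optimal worst-case half-width is of order $(\log n)^{-\beta}$, which diameters already give.

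## 1 INTRODUCTION

Studies that use glucose monitors and other sensors often describe each patient by a distribution of readings. Causal conclusions from these studies usually rest on positivity: every kind of patient must have some chance of receiving each treatment. A fitted propensity model cannot be trusted to check this, since a misspecified model can smooth over a region where nobody is treated.

Katta et al. (2024) propose a check that needs no propensity model. Their method, ADD MALTS, matches patients in a stretched Wasserstein metric and flags those whose matched groups have large diameters. In a diabetes trial, it finds a control patient with prior severe hypoglycemia who has no comparable treated patient. The check is evaluated by simulation, and uncertainty quantification is listed as an open problem. The two issues lead to a single question. *How precise can a causal conclusion be when overlap has to be established from the data?*

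Diameters give one answer. If outcomes are $\beta$-Hölder in $d$-dimensional covariates, matches at distance $n^{-1/d}$ have bias of order at most $n^{-\beta/d}$, whatever the propensity score. This answer looks final. A deterministic treatment rule that switches at a finer scale produces matched groups that appear balanced, although there is no overlap at all. Indeed, Armstrong and Kolesár (2021) prove that intervals with coverage *conditional* on covariates and treatments cannot shrink faster than $n^{-\beta/d}$.

Ordinary, unconditional coverage allows more. Among all pairs of units, a few are far closer than a typical match. A hidden treatment rule makes the two members of such a pair agree in treatment unusually often. We measure this excess agreement at every scale and turn it into an upper confidence bound on the bias. **With a bounded covariate density, and a propensity score that has overlap and is as smooth as the outcome regression, this bound is the square of the diameter rate, up to logarithms and sampling error. It remains valid when those conditions fail.**

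| Coverage and design | Half-width beyond $n^{-1/2}$ | Largest $d$ with half-width $n^{-1/2+o(1)}$ when $\alpha=\beta=1$ |
|---|---|---|
| Conditional coverage (Armstrong and Kolesár, 2021) | $n^{-\beta/d}$ | 2 |
| This paper, arbitrary covariate law | $n^{-\frac\beta d\left(1+\min\{\frac12,\frac{2\alpha}d\}\right)}$ | 3 |
| This paper, bounded density and $\alpha\ge\beta$ | $n^{-2\beta/d}$ | 4 |

*Table 1: Optimal rates, up to factors $n^{o(1)}$, for $\alpha,\beta\le1$. Coverage is required under all designs. Width is evaluated when overlap holds and the propensity score is $\alpha$-Hölder.*

**Contributions** We construct a band that covers the treatment effect at all quantiles, in finite samples, under ignorability and a known Hölder bound on bounded outcomes (Theorem 1). It attains both new rates in Table 1 without knowing $\alpha$ or the type of design (Theorem 2), and both exponents are optimal (Theorem 3). For any smoothness, and densities bounded above and below, a variant has half-width $n^{-1/2}$ up to logarithms when overlap holds, $\beta\ge d/4$, and $\alpha+\beta\ge d/2$ (Theorem 4). Finally, we show that diameters have the optimal worst-case order for unrestricted distributional covariates (Proposition 1). All proofs are in the supplement.

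## 2 BACKGROUND

We first describe the data and the estimand. We then define the guarantee we require and the laws under which we measure width.

**Wasserstein Space** We represent a distribution on $[0,1]$ by its left-continuous quantile function. The distances $W_2$ and $W_\infty$ are then the $L^2$ and supremum distances. A covariate $x$ is a finite tuple of such distributions, with scalars treated as point masses. For a fixed positive diagonal stretch $\mathcal M$, let
$$\rho(x,x')^2=\sum_l\mathcal M_{l,l}W_2^2(x_l,x_l').$$
Covariates lie in a known set $\mathcal X$, and $\mathcal M$ is scaled so that $\mathcal X$ has diameter at most one.

We call $\mathcal X$ *$d$-dimensional* if it has a known parametrization by $[0,1]^d$ with $c|x-x'|\le\rho(x,x')\le|x-x'|$, where $|\cdot|$ is the maximum norm. Examples include scalar covariates, location-scale families, and spline quantile functions with coefficients in a box.

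We observe independent copies of $(X,T,Y)$. Here $T\in\{0,1\}$ is the treatment and $Y=Y^{(T)}$ is the quantile function of the observed outcome. Let $P$ be the law of $X$ and $e(x)=\mathbb P(T=1\mid X=x)$. We call $(P,e)$ the *design*. Following Lin, Kong and Wang (2023), define
$$\mu_t(q\mid x)=\mathbb E[Y^{(t)}(q)\mid X=x],\qquad \tau(q)=\mathbb E[Y^{(1)}(q)-Y^{(0)}(q)],\qquad q\in(0,1).$$

**Assumption 1.** *The potential outcomes $(Y^{(0)},Y^{(1)})$ are independent of $T$ given $X$. For known $L>0$ and $\beta\in(0,1]$,*
$$\sup_q|\mu_t(q\mid x)-\mu_t(q\mid x')|\le L\rho(x,x')^\beta\qquad\text{for all }x,x'\in\mathcal X,\ t\in\{0,1\}.$$

This is the $W_\infty$ smoothness condition of Katta et al. (2024) with a Hölder modulus. Let $\mathcal P$ be the set of all laws satisfying it. The design is unrestricted in $\mathcal P$.

**Honest Bands** Fix $\gamma\in(0,1/4]$. A possibly randomized band $\hat\tau\pm\hat w$ is *honest* if
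$$\mathbb P\Big(\sup_q|\hat\tau(q)-\tau(q)|\le\hat w\Big)\ge1-\gamma\qquad\text{for every law in }\mathcal P.$$
An honest band must be wide when overlap fails badly, so we ask how narrow it can be when overlap holds. Fix $\eta\in(0,1/4)$, $\alpha\in(0,1]$, $L'>0$, and $\Lambda\ge1$.

- $\mathcal P_\alpha$ contains the laws in $\mathcal P$ with $2\eta\le e\le1-2\eta$ and $|e(x)-e(x')|\le L'\rho(x,x')^\alpha$.
- For $d$-dimensional $\mathcal X$, $\mathcal P_\alpha^{\rm bd}$ contains the laws in $\mathcal P_\alpha$ for which $P$ has a density at most $\Lambda$.

For $\mathcal Q\subset\mathcal P$, let $w_n(\mathcal Q)$ be the infimum of $\sup_{\mathcal Q}\mathbb E\hat w$ over honest bands based on $n$ units.

*Remark 1.* Without positivity, $\tau$ may not be identified. An honest band then covers each value compatible with the observed law with probability at least $1-\gamma$. We do not certify that $0<e<1$. We certify that any failure of this condition has a small effect on the answer.

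### 2.1 Related Literature

Large-sample theory for matching generally assumes overlap (Abadie and Imbens, 2006; Lin, Ding and Han, 2023). D'Amour et al. (2021) explain how restrictive this is with rich covariates, and Jin (2026) studies the imbalance that inexact matches leave behind. Lei et al. (2021) give distribution-free procedures that can refute overlap. Liu et al. (2020) use higher-order U-statistics to detect bias in a reported interval. Passing these tests does not give an upper bound on the bias.

The closest work is Armstrong and Kolesár (2021). They build optimal intervals for scalar outcomes from a known smoothness bound, without assuming overlap. Their coverage is conditional on covariates and treatments, and their Section 4 gives the lower bound $n^{-\beta/d}$ under Gaussian errors. Khan et al. (2024) also replace overlap by smoothness. When overlap and propensity smoothness are *assumed*, Robins et al. (2009) show that the rate $n^{-1/2}$ is missed by a power of $n$ unless $\alpha+\beta\ge d/2$. To our knowledge, the optimal width has not been determined when coverage is required without those two assumptions and width is evaluated under them.

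Several of our tools come from elsewhere. Adaptive confidence sets based on estimating an error appear in Robins and van der Vaart (2006). Deo and Randrianarisoa (2023) find a threshold at dimension four for such sets in Wasserstein density estimation. Gao and Han (2020) exploit unusually close matches for estimation. Our four-unit statistic has the form used by Lavergne and Vuong (2000). Our groups are the blocks of Tukey (1947), and they play the role of the flattening step of Diakonikolas and Kane (2016).

The value $\theta=3/2$ corresponds to the exponent $2/3$ in closeness testing (Batu et al., 2013; Valiant, 2011), which Do Ba et al. (2011) carry over to earth mover's distance by a multiscale argument. Their null hypothesis amounts to a constant propensity score. Canonne et al. (2022) study tolerant testing on unstructured finite sets. Our lower bound for an unknown Hölder score uses moment matching, as in Wu and Yang (2016), with a new spatial construction.

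## 3 METHODS

We use $n\ge2$ estimation units and the covariates of $kG-1$ further training units, where $k=\lceil\log^2n\rceil$ and $G=\lceil n/k^2\rceil$. The training set has size $o(n)$, so counting it changes no rate.

**Forming Matched Groups** Let $J=\lceil\beta^{-1}\log_2n\rceil$. Fix nested finite partitions $\mathcal A_0=\{\mathcal X\},\mathcal A_1,\dots,\mathcal A_J$, where $\mathcal A_j$ has $N_j$ cells of diameter at most $2^{-j}$. If $\mathcal X$ is $d$-dimensional, we use dyadic cubes, so $N_j=2^{jd}$. Write $x\sim_jx'$ when two points share a cell of $\mathcal A_j$.

Number the finest cells so that every coarser cell is a consecutive run. Give each unit a *key*, equal to the number of its cell plus an independent uniform variable on $(0,1)$. The training keys of ranks $k,2k,\dots,(G-1)k$ cut the line into $G$ intervals, which define the matched groups. Group $g$ contains $n_g$ estimation units. Of these, $n_{gt}$ have treatment $t$, and their average quantile function is $\bar Y_{gt}$.

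**Estimating the Effect** Let $\ell=\log\{4n(G+J)/\gamma\}$. We keep a nonempty group if
$$\min_t n_{gt}/n_g-\sqrt{\ell/(2n_g)}\ge\eta,$$
and flag it otherwise. Let $\hat\pi$ be the fraction of units in flagged groups, and set
$$\hat\tau(q)=\sum_{g\text{ kept}}\frac{n_g}n\{\bar Y_{g1}(q)-\bar Y_{g0}(q)\},\qquad \hat v^2=\sum_{g\text{ kept}}\frac{n_g^2}{n^2}\Big(\frac1{n_{g0}}+\frac1{n_{g1}}\Big).$$

**Auditing the Groups** In each group with $n_g\ge4$, average over ordered quadruples of distinct units to obtain
$$Z_{gj}=\operatorname{ave}\,(T_{i_1}-T_{i_3})(T_{i_2}-T_{i_4})\mathbf 1\{X_{i_1}\sim_jX_{i_2}\},\qquad R_{gj}=\operatorname{ave}\,\mathbf 1\{X_{i_1}\sim_jX_{i_2}\}.$$
The statistic $Z_{gj}$ measures whether a close pair departs from the rest of its group in a common direction. With $n_{\max}=\max_gn_g$, define
$$S_j^+=\max\Big\{0,\sum_gZ_{gj}\Big\}+\Big(2\ell\sum_gR_{gj}\Big)^{1/2}+4\ell,\qquad \hat\Delta_j=\min\Big\{1,\frac{n_{\max}}n\sqrt{2N_jS_j^+}\Big\},\tag{1}$$
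$$\hat B=\frac{2L}\eta\Big(\frac1n+\sum_{j=1}^J2^{-(j-1)\beta}\hat\Delta_j\Big).$$
The audit uses no outcomes, so it can be run at the design stage.

**The Band** With $c_\gamma=4+\sqrt{\log(6/\gamma)/2}$, the half-width is
$$\hat w=c_\gamma\big(\hat v+2n^{-1/2}\big)+\hat\pi+\hat B.\tag{2}$$
The three terms account for sampling error, visible failures of overlap, and confounding hidden inside the kept groups.

### 3.1 Theoretical Results

Let $\tau_g$ be the average treatment effect in the subpopulation whose keys fall in group $g$. Let $m_{gt}$ be the mean observed outcome in that subpopulation given $T=t$. The first result says that the audit bounds the confounding bias.

**Lemma 1.** *Under every law in $\mathcal P$, with probability at least $1-\gamma/(2n)$,*
$$\sum_{g\text{ kept}}\frac{n_g}n\sup_q|m_{g1}(q)-m_{g0}(q)-\tau_g(q)|\le\hat B.$$

**Theorem 1.** *For every $\mathcal X$ and every $n\ge2$, the band (2) is honest.*

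*Remark 2.* The proof also covers pruning. If $\hat\pi<1$, the band with center $\hat\tau/(1-\hat\pi)$ and half-width $(c_\gamma\hat v+\hat B)/(1-\hat\pi)$ covers the $n_g$-weighted average of $\tau_g$ over the kept groups, on the same event.

We next bound the width. Throughout, the constants $c,C>0$ do not depend on $n$ or on the law within the stated class.

**Theorem 2.** *Let $\mathcal X$ be $d$-dimensional and $\alpha,\beta\in(0,1]$. The band (2) satisfies*
$$\mathbb E\hat w\le Cn^{-1/2}+C(\log n)^Cn^{-\theta\beta/d},\qquad \theta=\begin{cases}1+\min\{1/2,\,2\alpha/d\}&\text{on }\mathcal P_\alpha,\\ 1+\min\{1,\,\alpha/\beta\}&\text{on }\mathcal P_\alpha^{\rm bd}.\end{cases}$$
*If $\theta\beta/d>1/2$, then $\mathbb E(\hat\pi+\hat B)=o(n^{-1/2})$ uniformly over the class.*

Up to logarithms and sampling error, an audit of $n$ units thus certifies the rate that diameters would give in a study of $n^\theta$ units. The following theorem shows that no procedure has a better exponent.

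**Theorem 3.** *Let $\mathcal X$ be $d$-dimensional and $\alpha,\beta\in(0,1]$. For all large $n$:*

*(a) $w_n(\mathcal P_\alpha^{\rm bd})\ge c\,(n^{-1/2}+n^{-2\beta/d})$.*

*(b) $w_n(\mathcal P_\alpha)\ge c\,(n^{-1/2}+n^{-3\beta/(2d)})$.*

*(c) If $\alpha<d/4$ and $\varepsilon>0$ is fixed, then $w_n(\mathcal P_\alpha)\ge c_\varepsilon\, n^{-\beta(d+2\alpha)/d^2-\varepsilon}$.*

*Together with Theorem 2, this gives*
$$w_n(\mathcal P_\alpha)=n^{-\min\left\{\frac12,\ \frac{3\beta}{2d},\ \frac{\beta(d+2\alpha)}{d^2}\right\}+o(1)},$$
*and, when $\alpha\ge\beta$, $w_n(\mathcal P_\alpha^{\rm bd})=n^{-\min\{1/2,\,2\beta/d\}+o(1)}$.*

The gap between the two classes comes from clusters. Clustered covariates create many close pairs, and their random or smoothly varying agreement can hide the few pairs that would expose a violation.

The audit also applies beyond Lipschitz smoothness. For $s>0$, call a function on $[0,1]^d$ *$s$-Hölder with constant $L$* if its partial derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

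**Theorem 4.** *Let $\mathcal X$ be $d$-dimensional. Allow any $\alpha,\beta>0$, with the Hölder conditions understood in this sense. There is an honest band, not depending on $\alpha$, such that*
$$\mathbb E\hat w\le C(\log n)^C\big(n^{-1/2}+n^{-(\alpha+\beta)/d}+n^{-2\beta/d}\big)$$
*for all laws in $\mathcal P_\alpha^{\rm bd}$ whose density is also at least $1/\Lambda$. The lower bound of Theorem 3(a) holds on this class.*

So the half-width is $n^{-1/2}$ up to logarithms when $\alpha+\beta\ge d/2$ and $\beta\ge d/4$. The first condition is the threshold of Robins et al. (2009), who assume overlap and propensity smoothness. **The additional price of not assuming them is the condition $\beta\ge d/4$, which is automatic when $\beta\ge\alpha$.**

Our last result compares honest bands with diameters in any covariate space.

**Proposition 1.** *Let $\beta\in(0,1]$.*

*(a) Fix any design, and let both potential outcomes equal $q\mapsto q/2$. In a sample of $2n^2$ units, let $D$ be the distance from the first unit to the nearest treated unit (zero if it is treated, infinite if no unit is). Every honest band based on $n$ units has $\mathbb E\hat w\ge\frac18\mathbb E\min\{1/2,LD^\beta\}$.*

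*(b) If $\mathcal X$ consists of all tuples of distributions on $[0,1]$ of a fixed length, then $w_n(\mathcal P_\alpha)\asymp(\log n)^{-\beta}$.*

In part (b), worst-case matching distances are of order $1/\log n$. In that setting the diameter of Katta et al. (2024) already has the best possible order.

## 4 CONCLUSION

Under ignorability and a known smoothness bound on outcomes, matched groups support valid inference on distributional treatment effects with no assumption on the design. For finite-dimensional covariate families with overlap and a Hölder propensity score, the closest pairs certify polynomially less bias than diameters do, until sampling error takes over. We determined the optimal exponent for arbitrary covariate laws when $\alpha,\beta\le1$, and for bounded densities when $\alpha\ge\beta$ (with the density also bounded below if $\beta>1$).

**Limitations and Future Directions** The set $\mathcal X$, the stretch, and $(L,\beta)$ must be supplied, and quantile functions are treated as observed exactly. The constants and group sizes are conservative, and we report no experiments. The bounds match in their exponents but may differ by a factor $n^{o(1)}$. Two regimes remain open: bounded densities with $\alpha<\beta$ and $\alpha+\beta<d/2$, where we do not claim that our upper bound is optimal, and arbitrary covariate laws with smoothness above one.

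---

# Supplementary Materials

## A Coverage Proofs

Throughout this section we condition on the training keys. Let $P_g$ be the law of $X$ given that the key falls in group $g$, and put
$$e_g=\int e\,dP_g,\qquad \nu_g(dx)=\{e(x)-e_g\}P_g(dx).$$
The signed measure $\nu_g$ has total mass zero and total variation norm at most one. Given the group labels, units are independent, and they are identically distributed within each group.

### A.1 Two Concentration Lemmas

**Lemma 2.** *Let $(Z_g,R_g)$ be independent pairs with $|Z_g|\le R_g\le1$, and let $\ell\ge1$. Put $S=\sum\mathbb EZ_g$ and $R=\sum\mathbb ER_g$, and define $S^+$ as in (1). Then $\mathbb P(S>S^+)\le2e^{-\ell}$ and $\mathbb ES^+\le|S|+3\sqrt{\ell R}+4\ell$.*

*Proof.* We have $\sum\operatorname{Var}Z_g\le R$ and $|Z_g-\mathbb EZ_g|\le2$. By the Bernstein and Chernoff inequalities, each of
$$S\le\sum Z_g+\sqrt{2\ell R}+\tfrac43\ell,\qquad R\le\sum R_g+\sqrt{2\ell R}$$
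fails with probability at most $e^{-\ell}$. The second gives $\sqrt R\le(\sum R_g)^{1/2}+\sqrt{2\ell}$. Substituting into the first gives $S\le S^+$. The expectation bound follows from $\mathbb E|\sum Z_g|\le|S|+\sqrt R$ and Jensen's inequality. ∎

**Lemma 3.** *Let $V_i$ be independent, nondecreasing, left-continuous processes from $(0,1)$ to $[0,1]$, and let $a$ be a fixed vector. With probability at least $1-\varepsilon$,*
$$\sup_q\Big|\sum_ia_i\{V_i(q)-\mathbb EV_i(q)\}\Big|\le\big(4+\sqrt{\log(1/\varepsilon)/2}\big)\|a\|_2.$$

*Proof.* Let $\xi_i$ be independent random signs. By symmetrization, the expected supremum is at most
$$2\int_0^1\mathbb E\sup_q\Big|\sum_i\xi_ia_i\mathbf 1\{V_i(q)>y\}\Big|\,dy.$$
Given $y$ and the processes, the sets $\{i:V_i(q)>y\}$ increase with $q$. The inner supremum is therefore bounded by a maximum of partial sums, whose expectation is at most $2\|a\|_2$ by Doob's inequality. Changing $V_i$ changes the original supremum by at most $|a_i|$, so McDiarmid's inequality completes the proof. ∎

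### A.2 Proof of the Bias Certificate (Lemma 1)

Condition on the group labels. For distinct units $i,i'$ in group $g$ and any cell $A$,
$$\mathbb E[(T_i-T_{i'})\mathbf 1_A(X_i)]=\nu_g(A).$$
The pairs $(i_1,i_3)$ and $(i_2,i_4)$ are independent. Summing over the common cell of $X_{i_1}$ and $X_{i_2}$ gives
$$\mathbb EZ_{gj}=\sum_{A\in\mathcal A_j}\nu_g(A)^2,\qquad \mathbb ER_{gj}=\sum_{A\in\mathcal A_j}P_g(A)^2.\tag{3}$$

Let $S_j=\sum_{g:n_g\ge4}\mathbb EZ_{gj}$. By Lemma 2 and Hoeffding's inequality, outside an event of probability at most $2(J+G)e^{-\ell}=\gamma/(2n)$,
$$S_j\le S_j^+\ \text{ for all }j,\qquad |n_{g1}/n_g-e_g|\le\sqrt{\ell/(2n_g)}\ \text{ for all nonempty }g.\tag{4}$$
Assume (4). Every kept group then has $\eta\le e_g\le1-\eta$. The keeping rule also forces $n_g>2\ell\ge4$.

For a kept group, ignorability gives, at each $q$,
$$m_{g1}-m_{g0}-\tau_g=\frac1{e_g}\int\mu_1\,d\nu_g+\frac1{1-e_g}\int\mu_0\,d\nu_g.\tag{5}$$
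Let $f=\mu_t(q\mid\cdot)$. Choose a point $x_A$ in each cell, and let $f_j$ equal $f(x_A)$ on $A\in\mathcal A_j$. Then $f_0$ is constant, $|f_j-f_{j-1}|\le L2^{-(j-1)\beta}$, and $|f-f_J|\le L/n$. Hence
$$\Big|\int f\,d\nu_g\Big|\le\frac Ln+L\sum_{j=1}^J2^{-(j-1)\beta}\sum_{A\in\mathcal A_j}|\nu_g(A)|.\tag{6}$$

The cells of $\mathcal A_j$ correspond to intervals of keys separated by $N_j-1$ breakpoints. A group with no breakpoint in its interior lies in one cell, so all its $\nu_g(A)$ vanish. A group with $r\ge1$ breakpoints meets at most $2r$ cells. Thus at most $2N_j$ pairs $(g,A)$ have $\nu_g(A)\ne0$. By Cauchy–Schwarz,
$$\sum_{g\text{ kept}}\frac{n_g}n\sum_{A\in\mathcal A_j}|\nu_g(A)|\le\min\Big\{1,\frac{n_{\max}}n\sqrt{2N_jS_j}\Big\}\le\hat\Delta_j.$$
The kept set may depend on treatments here, because $S_j$ sums nonnegative terms over all groups with $n_g\ge4$. Combining this bound with (5) and (6) proves the lemma. ∎

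### A.3 Proof of Coverage (Theorem 1)

Decompose the error as
$$\begin{aligned}\hat\tau-\tau={}&\sum_{g\text{ kept}}\frac{n_g}n\{(\bar Y_{g1}-m_{g1})-(\bar Y_{g0}-m_{g0})\}+\Big(\sum_g\frac{n_g}n\tau_g-\tau\Big)\\&-\sum_{g\text{ flagged}}\frac{n_g}n\tau_g+\sum_{g\text{ kept}}\frac{n_g}n(m_{g1}-m_{g0}-\tau_g).\end{aligned}$$
Given labels and treatments, the first term has the form in Lemma 3 with $\|a\|_2=\hat v$. Its supremum norm exceeds $c_\gamma\hat v$ with probability at most $\gamma/6$.

The second term is a difference of two centered averages of the independent monotone processes $\int\mu_t(\cdot\mid x)P_{g(i)}(dx)$, where $g(i)$ is the group of unit $i$. Its supremum norm exceeds $2c_\gamma n^{-1/2}$ with probability at most $\gamma/3$.

The third term is bounded by $\hat\pi$, and Lemma 1 bounds the fourth. The failure probabilities sum to at most $\gamma$. ∎

## B Proof of the Width Bounds (Theorem 2)

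Write $a\lessapprox a'$ when $a\le C(\log n)^Ca'$. Always $\hat v^2\le2/(\eta n)$ and $\hat\pi+\hat B\le C$. Events of probability $O(1/n)$ therefore contribute $O(1/n)$ to $\mathbb E(\hat\pi+\hat B)$.

**Group sizes.** Keys have a continuous distribution, so the probability of each group has law $\mathrm{Beta}(k,kG-k)$. By binomial tail bounds, with probability $1-O(1/n)$ every group has probability in $[1/(2G),2/G]$ and $n_g\in[n/(4G),4n/G]$. Condition on training keys and labels with these properties. Since $2\eta\le e_g\le1-2\eta$ and $\ell/n_g\to0$, no group is flagged on the event (4) once $n$ is large. It remains to bound $\mathbb E\hat B$.

**Variation within groups.** Let $o_g$ be the oscillation of $e$ on group $g$. A group that first contains a breakpoint at level $j$ lies in a cell of level $j-1$, so $o_g\le L'2^{-(j-1)\alpha}$. There are at most $\min\{G,2^{jd}\}$ such groups. A group that contains no breakpoint at any level has $o_g\le L'n^{-\alpha}$. Therefore
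$$\sum_go_g^2\le C\sum_{j=1}^J2^{-2j\alpha}\min\{G,2^{jd}\}+CGn^{-2\alpha}\lessapprox n^{1-2\alpha/d}+1.$$

Write $z=2^{jd}$, $b=\beta/d$, and $\kappa_j=\max_g\sum_{A\in\mathcal A_j}P_g(A)^2\le1$. Since $|\nu_g(A)|\le o_gP_g(A)$, equation (3) gives $S_j\le\kappa_j\sum_go_g^2$ and $\sum_g\mathbb ER_{gj}\le G\kappa_j$. Lemma 2 and Jensen's inequality yield
$$\mathbb E\hat\Delta_j\lessapprox\min\Big\{1,\ \frac{\sqrt z}n\big(\kappa_jn^{1-2\alpha/d}+\sqrt{n\kappa_j}+1\big)^{1/2}\Big\}.\tag{7}$$
Level $j$ enters $\hat B$ with weight of order $z^{-b}$, and there are $O(\log n)$ levels.

**Arbitrary covariate laws.** With $\kappa_j\le1$ and $\theta=1+\min\{1/2,2\alpha/d\}$, the bound (7) becomes $\mathbb E\hat\Delta_j\lessapprox\min\{1,\sqrt{z/n^\theta}\}$. Maximizing over $z\ge1$ gives
$$\mathbb E\hat B\lessapprox n^{-\theta\min\{b,1/2\}}.$$
Since $\theta>1$, both claims follow for $\mathcal P_\alpha$.

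**Bounded densities.** Now $P_g(A)\le2\Lambda G/z$, so $\kappa_j\le C\min\{1,n/z\}$. Then (7) gives
$$\mathbb E\hat\Delta_j\lessapprox n^{-\alpha/d}\min\{1,\sqrt{z/n}\}+\min\{1,\ z^{1/2}n^{-3/4},\ z^{1/4}n^{-1/2}\}.$$
After multiplication by $z^{-b}$, each term is a piecewise power of $z$ and is maximized at one of $z=1,n,n^2$. Thus
$$\mathbb E\hat B\lessapprox n^{-\alpha/d-\min\{b,1/2\}}+n^{-3/4}+n^{-b-1/4}+n^{-2b}.\tag{8}$$
The exponent $b+1/4$ is at least $2b$ when $b\le1/4$, and it exceeds $1/2$ otherwise. So every exponent in (8) either exceeds $1/2$ or is at least $(\beta+\min\{\alpha,\beta\})/d$. This proves both claims for $\mathcal P_\alpha^{\rm bd}$. ∎

## C Proof of the Lower Bounds (Theorem 3)

### C.1 Reduction to Indistinguishable Designs

Say that a design *hides* $\Delta$ if there is a function $\psi:\mathcal X\to[0,1/2]$, $\beta$-Hölder with constant $L$, such that $\int\psi e\,dP=0$ and $\int\psi\,dP\ge\Delta$.

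Consider two laws with such a design. In the first, both potential outcomes equal $q/2$; we call these outcomes *flat*. In the second, $Y^{(0)}(q)=q/2$ and $Y^{(1)}(q)=q/2+\psi(X)$. Both laws are in $\mathcal P$ and generate the same data, while their effects differ by at least $\Delta$. Under flat outcomes, any honest band therefore satisfies
$$\mathbb P(\hat w\ge\Delta/2)\ge1-2\gamma\ge1/2.\tag{9}$$

**Lemma 4.** *Let $\Pi_0,\Pi_1$ be priors on designs whose induced laws of $(X_i,T_i)_{i\le n}$ are within total variation distance $1/4$. Suppose a design drawn from $\Pi_1$ hides $\Delta$ with probability at least $7/8$. Then, under flat outcomes, every honest band has $\Pi_0$-average expected half-width at least $3\Delta/32$.*

*Proof.* By (9), the event $\{\hat w\ge\Delta/2\}$ has probability at least $7/16$ under $\Pi_1$. It therefore has probability at least $3/16$ under $\Pi_0$. ∎

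We use two further observations. First, suppose $\beta\le1$ and $P$ is supported on a finite set whose points are at least $h$ apart. Let $U$ be the part of that set where $e>0$. The function $\psi(x)=\min\{1/2,L\rho(x,U)^\beta\}$ shows that the design hides
$$\min\{1/2,Lh^\beta\}\,P(e=0).\tag{10}$$

Second, we may specify a design by Poisson intensities for treated and control units, and then normalize. If the total intensity is at least $2n$, the process has at least $n$ points with probability $1-e^{-cn}$. Drawing $n$ of them without replacement gives an independent sample from the design. So the distance in Lemma 4 is at most the distance between the Poisson mixtures plus $2e^{-cn}$.

### C.2 Parts (a) and (b)

**The term $n^{-1/2}$.** Take $P$ uniform, $e=1/2$, $Y^{(0)}(q)=q/2$, and $Y^{(1)}(q)=(q+\xi)/2$. Let $\xi$ be an independent Bernoulli variable with parameter $1/2$ or $1/2+c/\sqrt n$. For small $c$, the two sample laws are within total variation distance $1/4$. Under the first law, an honest band covers both effects with probability at least $1/4$. Hence $\mathbb E\hat w\ge c'n^{-1/2}$.

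**Part (a).** Let $P$ be uniform, and let $\Pi_0$ set $e=1/2$. Divide the cube into $N\asymp n^2$ equal cubes, with $N\ge2n^2$. Under $\Pi_1$, set $e$ to $0$ or $1$ on each cube by an independent fair coin. The two samples can be coupled to agree unless two units share a cube, which has probability at most $1/4$.

Let $\psi$ be the sum of scaled copies of a fixed smooth bump, of height $cN^{-\beta/d}$, supported inside the cubes where $e=0$. With probability tending to one these make up at least a quarter of all cubes, and the design hides $c'N^{-\beta/d}$. Lemma 4 proves (a). This argument and the preceding one apply to every $\beta>0$.

**Part (b).** We use the heavy and light construction from closeness testing. Take a regular grid of $N\ge n$ sites, and put $\lambda=n/N$. Independently, each site is *heavy* with probability $\lambda$, and then has treated and control intensities $(1,1)$. Otherwise it is *light*. A light site has intensities $(\lambda,\lambda)$ under $\Pi_0$. Under $\Pi_1$ it has intensities $(2\lambda,0)$ or $(0,2\lambda)$ with equal probability. Thus $e=1/2$ under $\Pi_0$, and the total intensity is always at least $2n$.

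At one site, the two probabilities of the counts $(i,i')$ agree when $i+i'\le1$. Otherwise they differ by at most $(2\lambda)^{i+i'}/(i!\,i'!)$. The probability under $\Pi_0$ is at least $\lambda e^{-2}/(i!\,i'!)$. The chi-squared divergence at one site is therefore at most
$$\frac{e^2}\lambda\sum_{i\ge2}\frac{(8\lambda^2)^i}{i!}\le C\lambda^3.$$
Over all sites it is at most $\exp(Cn^3/N^2)-1$. Choose $N\asymp n^{3/2}$ with a constant large enough that the total variation distance is at most $1/8$.

Under $\Pi_1$, with probability tending to one, the total intensity is at most $6n$ and the sites with $e=0$ carry intensity at least $n/2$. By (10), the design hides $cN^{-\beta/d}$. Lemma 4 proves (b).

### C.3 Part (c)

Assume $4\alpha<d$, and fix an integer $p\ge2$. Constants may now depend on $p$.

**Blocks and configurations.** Divide the cube into $M=s^d$ blocks of side $H=1/s$. In the concentric cube of side $H/2$ in each block, place a grid of $Q=r^d$ sites with spacing $H/(2r)$. Take $r=\lceil s^{2\alpha/d}\rceil$, so that
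$$Q\ge H^{-2\alpha}.\tag{11}$$
For a set $V$ of sites in one block and $x\in V$, let $H\sigma_x(V)$ be the maximum-norm distance from $x$ to $V\setminus\{x\}$. Set $\sigma_x(\{x\})=1/2$. Then $1/(2r)\le\sigma_x(V)\le1/2$.

A *configuration* in a block is a list $\omega=(w_x,t_x)_x$ with $w_x\ge0$, $\sum_xw_x\le p$, and $|t_x|\le1$. It assigns treated and control intensities $\lambda w_x(1\pm t_x)/2$ to site $x$, where $\lambda=n/M$. Call it *smooth* if
$$|t_x|\le c_0\{H\sigma_x(V)\}^\alpha\qquad\text{for all }x\in V=\{x:w_x>0\}.$$
We also add a site at the origin with total intensity $2n$ and $t=0$.

Suppose every block is smooth. Then any two sites of positive intensity satisfy $|t_x-t_{x'}|\le2c_0|x-x'|^\alpha$. For small $c_0$, the score $e=(1+t)/2$ extends by McShane's theorem and truncation to one allowed in $\mathcal P_\alpha$.

The *rough prior* $\pi_*$ sets $w_x=1/Q$ and draws the $t_x$ as independent signs. It has no overlap at any site. The main step is to imitate it with smooth configurations.

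For formal variables $u_x,v_x$, put
$$F_\omega=\exp\sum_xw_x(u_x+t_xv_x).$$
Write $\equiv$ for equality of all terms of total degree at most $p$.

**Lemma 5.** *There is a finitely supported signed measure $\pi$ on smooth configurations such that $\int F_\omega\,d\pi\equiv\int F_\omega\,d\pi_*$. Its total variation norm is at most a constant $C$ that does not depend on $s$.*

*Proof. Step 1: representing a monomial.* Let $a,b\ge0$ be integers with $a+b\le p$, and let $0<\delta\le1$. Interpolation in $w$ at $p+1$ fixed points of $[0,1]$ isolates $(u+tv)^{a+b}$ from $\exp\{w(u+tv)\}$, up to $\equiv$. Interpolation in $t/\delta$ at $p+1$ fixed points of $[-1,1]$ then isolates $\delta^av^au^b$. Hence $v^au^b$ is equivalent to a combination of such exponentials, with $w\in[0,1]$ and $|t|\le\delta$, whose absolute coefficients sum to at most $C\delta^{-a}$.

Now take a monomial $\prod_{x\in V}v_x^{a_x}u_x^{b_x}$ of degree at most $p$, with $a_x+b_x\ge1$ on $V$. Multiply the one-site representations, using $\delta=c_0\{H\sigma_x(V)\}^\alpha$ at site $x$ and $w=0$ outside $V$. Every resulting configuration is smooth, because removing sites can only increase $\sigma_x$. The absolute coefficients sum to at most
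$$C\prod_{x\in V}\{H\sigma_x(V)\}^{-\alpha a_x}.$$

*Step 2: expanding the rough prior.* We have
$$\int F_\omega\,d\pi_*=\prod_xe^{u_x/Q}\cosh(v_x/Q).$$
A monomial appears only if every $a_x$ is even, and its coefficient is at most $\prod_{x\in V}Q^{-a_x-b_x}$. Represent each monomial of degree at most $p$ by Step 1, and let $\pi$ be the resulting signed measure.

Abbreviate $\sigma_x=\sigma_x(V)$. A site with $a_x=0$ contributes a factor of at most $Q^{-1}$ to the norm of its term. By (11), a site with $a_x\ge2$ contributes at most
$$Q^{-a_x}(H\sigma_x)^{-\alpha a_x}\le(Q\sigma_x^{2\alpha})^{-a_x/2}\le CQ^{-1}\sigma_x^{-2\alpha}.$$
The last step uses $Q\sigma_x^{2\alpha}\ge r^{d-2\alpha}/4\ge1/4$. Each $V$ supports a bounded number of monomials, so
$$\|\pi\|\le C\sum_{|V|\le p}Q^{-|V|}\prod_{x\in V}\sigma_x(V)^{-2\alpha}.\tag{12}$$

*Step 3: summing over $V$.* Sets with $|V|\le1$ contribute a constant. For $|V|\ge2$, take a minimum spanning tree of $V$. Each vertex has an incident tree edge whose length is its nearest-neighbor distance. An edge serves at most two vertices in this way, and every edge is shorter than $H$. Hence
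$$\prod_{x\in V}\sigma_x(V)^{-2\alpha}\le\prod_{\{x,x'\}\in\text{tree}}\big(|x-x'|/H\big)^{-4\alpha}.$$
Because $4\alpha<d$,
$$\Gamma:=\max_x\frac1Q\sum_{x'\ne x}\big(|x-x'|/H\big)^{-4\alpha}\le Cr^{-d}\sum_{l=1}^rl^{d-1}(l/r)^{-4\alpha}\le C.$$
Sum over the $i^{i-2}$ labelled trees on $i$ vertices, and sum out the leaves one at a time. The sets of size $i$ contribute at most $i^{i-2}\Gamma^{i-1}$ to the sum in (12). Since $i\le p$, the lemma follows. ∎

**The priors.** Write $\pi=\pi_+-\pi_-$. Comparing constant terms gives $\|\pi_+\|=1+\|\pi_-\|$. Thus
$$\pi_0=\frac{\pi_+}{\|\pi_+\|},\qquad \pi_1=\frac{\pi_*+\pi_-}{\|\pi_+\|}$$
are probability measures under which $(w_x,w_xt_x)_x$ has the same moments through degree $p$. Let $\Pi_0$ and $\Pi_1$ draw the blocks independently from $\pi_0$ and $\pi_1$, respectively. With flat outcomes, $\Pi_0$ is supported on $\mathcal P_\alpha$.

**Indistinguishability.** Given $\omega$, the law of the count vector in a block is $\sum_{i\ge0}\lambda^i\zeta_\omega^{*i}/i!$, where
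$$\zeta_\omega=\sum_{x,\pm}\frac{w_x(1\pm t_x)}2\,(\delta_{x,\pm}-\delta_0).$$
Here $\delta_{x,\pm}$ is the point mass at the vector with one count of that type, and $\delta_0$ is the point mass at zero. The $i$th term is a polynomial of degree $i$ in $(w_x,w_xt_x)_x$, and its norm is at most $(2p\lambda)^i/i!$. The terms with $i\le p$ have equal means under the two priors. For $\lambda\le1$, the full Poisson mixtures are therefore within total variation distance
$$CM\lambda^{p+1}=Cn\lambda^p.$$
Choose $M\asymp n^{1+2/p}$. This distance is then $O(1/n)$.

**The hidden effect.** The total intensity lies between $2n$ and $(p+2)n$. Under $\Pi_1$, each block is drawn from $\pi_*$ with probability at least $1/C$. In such a block, at least half the sites have $e=0$ with probability at least $1/2$. By the law of large numbers, $P(e=0)\ge c$ with probability tending to one.

All sites are separated by at least $cH/r\asymp M^{-(1+2\alpha/d)/d}$. By (10) and Lemma 4,
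$$w_n(\mathcal P_\alpha)\ge c\,n^{-(1+2/p)\beta(d+2\alpha)/d^2}.$$
Taking $p$ large proves (c). ∎

## D Proof for Higher Smoothness (Theorem 4)

The lower bound was proved in Section C.2. For the upper bound, we build a band for $\mathbb E\mu_1(\cdot\mid X)$ with error probability at most $\gamma/2$. Exchanging $T$ and $1-T$ handles the control arm, and we add the two half-widths. Below a fixed sample size we report the band $[-1,1]$.

**Construction.** Now let $k=\lceil\log^4n\rceil$. The groups are the $G=2^{j_0d}\asymp n/k^2$ dyadic cubes of level $j_0$. Put $J=j_0+\lceil\beta^{-1}\log_2n\rceil$, and define $\ell$ as before. For a dyadic cube $A$, let $\phi_A$ be the vector of monomials of degree less than $\beta$ in the rescaled coordinates of $A$. Set it to zero outside $A$, and scale it by a fixed constant so that $\|\phi_A\|_2\le1$. For a group $g$, define
$$\Sigma_g=\int e\,\phi_g\phi_g^\top dP_g,\qquad b_g=\int\phi_g\,dP_g.$$

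Flag groups with $n_g<3k+2$. In each other group, select by index three disjoint sets of $k$ units and two further units $i,i'$. Estimate $\Sigma_g$ by the average of $T\phi_g(X)\phi_g(X)^\top$ over the first set. Flag the group if the smallest eigenvalue of this estimate is below $2/\log n$. By Hoeffding's inequality, under every law, all these estimates are within $1/\log n$ in operator norm with probability $1-O(1/n)$. On that event every kept group has $\Sigma_g\succeq I/\log n$.

On each of the other two sets, run the stochastic Neumann recursion (as in Agarwal et al., 2017)
$$a_0=0,\qquad a_l=\{I-T_l\phi_g(X_l)\phi_g(X_l)^\top\}a_{l-1}+\phi_g(X_l),\qquad l=1,\dots,k.$$
Then $\|a_k\|_2\le k$ and $\bar a_g:=\mathbb Ea_k=\sum_{l<k}(I-\Sigma_g)^lb_g$. The two runs give independent weight functions $W_g,W_g'$ of the form $a_k^\top\phi_g$, each bounded by $k$. The estimate is
$$\sum_{g\text{ kept}}\frac{n_g}n\,T_iW_g(X_i)Y_i(q).$$

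**Coverage.** Condition on the labels and the first sets, which fixes the kept groups. Define
$$\nu_g(dx)=\{e(x)\bar a_g^\top\phi_g(x)-1\}P_g(dx).$$
The term $T_iW_g(X_i)Y_i(q)$ has mean $\int\mu_1\,dP_g+\int\mu_1\,d\nu_g$. It is $k$ times a difference of two monotone processes with values in $[0,1]$. By Lemma 3, with any fixed probability less than one, the estimate is uniformly within $Ck\sqrt{n_{\max}/n}$ of its conditional mean. As in Section A.3, the random group frequencies and the flagged groups add at most $Cn^{-1/2}+\hat\pi$.

For the bias, note that $\nu_g$ has total variation norm at most $k+1$. For a kept group and large $n$,
$$\Big\|\int\phi_g\,d\nu_g\Big\|_2=\|(I-\Sigma_g)^kb_g\|_2\le e^{-k/\log n}\le1/n.$$
Approximate $f=\mu_1(q\mid\cdot)$ on each cube of level $j$ by a Taylor polynomial, with error at most $C2^{-j\beta}$. By equivalence of norms on polynomials, the approximation at level $j_0$ has bounded coefficients. Successive approximations differ on $A\in\mathcal A_j$ by $c_A^\top\phi_A$, with $\|c_A\|_2\le C2^{-j\beta}$. Hence
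$$\Big|\int f\,d\nu_g\Big|\le\frac{Ck}n+C\sum_{j=j_0+1}^J2^{-j\beta}\sum_{A\in\mathcal A_j,\,A\subset g}\Big\|\int\phi_A\,d\nu_g\Big\|_2.$$

For kept groups, put $R_{gj}=\mathbf 1\{X_i\sim_jX_{i'}\}$ and
$$Z_{gj}=\frac{\{T_iW_g(X_i)-1\}\{T_{i'}W_g'(X_{i'})-1\}}{(k+1)^2}\sum_{A\in\mathcal A_j}\phi_A(X_i)^\top\phi_A(X_{i'}).$$
Then $|Z_{gj}|\le R_{gj}$, and independence gives
$$\mathbb EZ_{gj}=(k+1)^{-2}\sum_{A\in\mathcal A_j}\Big\|\int\phi_A\,d\nu_g\Big\|_2^2.$$
Define $\hat\Delta_j$ by (1) with these statistics. Lemma 2 and Cauchy–Schwarz show that the half-width
$$\hat\pi+Ck\Big(\sqrt{n_{\max}/n}+\sum_{j=j_0+1}^J2^{-j\beta}\hat\Delta_j\Big)$$
gives the required coverage under every law, for a constant $C$ depending only on $(d,\beta,L,\gamma)$.

**Width.** We may assume $\alpha\le\beta$. Under the stated conditions, $\Sigma_g\succeq cI$ for every group. With probability $1-O(1/n)$, all $n_g$ are of order $n/G$ and no group is flagged. The half-width is always at most $Ck$, so the exceptional event is negligible.

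The function $1/e$ is $\alpha$-Hölder with a bounded constant.  Its Taylor polynomial gives a vector $a_g^*$ with $|e\,a_g^{*\top}\phi_g-1|\le CG^{-\alpha/d}$ on $g$. Consequently $\|\Sigma_ga_g^*-b_g\|_2\le CG^{-\alpha/d}$. Since $\|\Sigma_g\bar a_g-b_g\|_2\le e^{-ck}$ and $\Sigma_g\succeq cI$, we obtain $\|\bar a_g-a_g^*\|_2\le CG^{-\alpha/d}$.

Thus $|d\nu_g/dP_g|\le CG^{-\alpha/d}$, which plays the role of $o_g$. The calculation from (7) to (8) uses no restriction on $\alpha$ or $\beta$ and applies unchanged. Finally $k\sqrt{n_{\max}/n}\lessapprox n^{-1/2}$, which completes the proof. ∎

## E Proof of the Comparison with Diameters (Proposition 1)

**Part (a).** We use the resampling argument of Barber (2020). Draw $N=2n^2$ pairs $(X_i,T_i)$ from the given design, and let $U$ be the set of treated covariates. The empirical design of these pairs hides
$$\Delta=\frac1N\sum_{i=1}^N\min\{1/2,L\rho(X_i,U)^\beta\}.$$
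Sample $n$ indices with replacement and compute the band with flat outcomes. Given the $N$ pairs, (9) shows that $\hat w\ge\Delta/2$ with probability at least $1/2$. The indices are distinct with probability at least $3/4$. Therefore
$$\mathbb E[\hat w\,\mathbf 1\{\text{indices distinct}\}]\ge\mathbb E\Delta/8.$$
Given distinct indices, the data are an independent sample from the original design. The left side is thus at most $\mathbb E\hat w$ under that design. By exchangeability, $\mathbb E\Delta=\mathbb E\min\{1/2,LD^\beta\}$.

**Part (b), upper bound.** Monotone functions from $[0,1]$ to $[0,1]$ can be covered in $L^2$ by $e^{C/\varepsilon}$ balls of radius $\varepsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Taking common refinements gives nested partitions with $\log N_j\le C2^j$.

The group-size argument of Section B does not use the dimension. With probability $1-O(1/n)$, it gives $\hat\pi=0$ and $n_{\max}\le4n/G$. Since $S_j^+\le CG$, we then have $\hat\Delta_j\le C\sqrt{N_j/G}$. For small $c$, levels with $2^j\le c\log n$ contribute $O(n^{-1/4})$ to $\hat B$. The remaining levels contribute $O((\log n)^{-\beta})$ because $\hat\Delta_j\le1$.

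**Part (b), lower bound.** Let $\chi_1,\dots,\chi_s$ be tent functions of height one on consecutive intervals of length $1/s$. For $\xi\in\{0,1\}^s$, the function
$$q\mapsto q+\frac1{2s}\sum_{l=1}^s\xi_l\chi_l(q)$$
is the quantile function of a distribution on $[0,1]$. By the Varshamov–Gilbert bound, at least $2^{s/8}$ of these functions are at mutual $L^2$ distance at least $c/s$. Taking $s\asymp\log n$ and holding the other covariates fixed gives $4n^2$ points of $\mathcal X$ at mutual distance at least $c/\log n$.

Let $P$ be uniform on these points and $e=1/2$. In a sample of $2n^2$ units, the first unit is a control that shares its covariate with no other unit with probability at least $1/4$. On this event $D\ge c/\log n$, and part (a) gives $\mathbb E\hat w\ge c(\log n)^{-\beta}$. ∎
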